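# A short proof of rank consistency for trace norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach (2008) gave a sufficient condition and a nearly matching necessary condition for least squares with a trace norm penalty to estimate both a low rank matrix and its rank. We derive the two conditions from a single criterion, valid for every vanishing sequence of regularization parameters. Its proof pairs the optimality condition with the tail of the singular value decomposition of the estimate, and uses only elementary matrix inequalities. We also give a short proof that the adaptive version is rank consistent.

## 1. Introduction

Penalizing by the trace norm favors matrices of low rank, much as the Lasso favors sparse vectors. For the Lasso, recovery of the support is governed by an irrepresentable condition, which appears once the active variables are eliminated from the optimality conditions (Zhao and Yu, 2006; Wainwright, 2009). For the trace norm, Bach (2008) found the corresponding matrix $\Lambda$. He proved that $\|\Lambda\|_2<1$ is sufficient for consistent estimation of the matrix and its rank when the regularization parameter $\lambda_n$ decays slowly, and that $\|\Lambda\|_2\le 1$ is necessary however $\lambda_n$ is chosen.

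The matrix case is harder because singular vectors move. The original proof controls them by contour integrals and expands the estimate through limiting optimization problems. For necessity, it treats three rates of decay of $\lambda_n$ separately. Vaiter et al. (2018) cover all partly smooth penalties, by solving an auxiliary problem on a manifold and showing that its solution is globally optimal. Their converse assumes $n^{1/2}\lambda_n\to\infty$. Lee et al. (2015) obtain non asymptotic guarantees by a primal-dual construction. The shortest route to sufficiency that we know of is that of Fadili et al. (2018, 2019), who show that the dual variable converges to a certificate of minimal norm and then count its unit singular values. This count does not yield the converse. These later works apply to many penalties, while we consider only the trace norm.

In this paper, we prove both of Bach's conditions at full strength, in the setting recalled in Section 3. The main observation is that the part of the estimate beyond its $r$ leading singular values, where $r$ is the true rank, can serve as a test matrix in the optimality condition. If this tail vanishes, a certain matrix has spectral norm at most $\lambda_n$. If it does not, however small it is, pairing with it shows that the same norm is asymptotically at least $\lambda_n$. In Section 4, both conditions are read off from this alternative. The argument needs no auxiliary optimization problem, no perturbation theorem for singular subspaces, and no distinction between rates of decay. It is given in full in Appendices A and B.1–B.3. Section 5, on the adaptive version, is a complement.

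## 2. Notations

We equip $\mathbb R^{p\times q}$ with the inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and write $s_1(X)\ge s_2(X)\ge\cdots$ for singular values. The spectral, trace and Frobenius norms are $\|X\|_2$, $\|X\|_*$ and $\|X\|_F$. The symbols $O_p$ and $o_p$ have their usual meaning, with $p$ and $q$ fixed.

We use the following textbook facts (Horn and Johnson, 2013):

- The spectral and trace norms are dual to each other, and neither increases when passing to a submatrix.
- $\|XY\|_*\le\|X\|_2\|Y\|_*$.
- If $\operatorname{rank}Y\le r$, then $s_{r+1}(X)\le\|X-Y\|_2$.

As for any norm, $Z$ is a *subgradient* of the trace norm at $X$ if and only if
$$\|Z\|_2\le1\quad\text{and}\quad\langle Z,X\rangle=\|X\|_*.\tag{1}$$
No finer description of subgradients will be needed.

## 3. Trace norm minimization

Given observations $(M_i,z_i)\in\mathbb R^{p\times q}\times\mathbb R$ and a deterministic $\lambda_n\ge0$, let $\hat W$ be any global minimizer of
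$$\frac1{2n}\sum_{i=1}^n\big(z_i-\langle W,M_i\rangle\big)^2+\lambda_n\|W\|_*.\tag{2}$$

### 3.1 Assumptions

Let $\mathbf W$ be the true matrix, and set
$$\varepsilon_i=z_i-\langle\mathbf W,M_i\rangle,\qquad \xi_n=\frac1n\sum_{i=1}^n\varepsilon_iM_i,\qquad \hat\Sigma X=\frac1n\sum_{i=1}^n\langle M_i,X\rangle M_i .$$

**(A1)** The rank $r$ of $\mathbf W$ satisfies $0<r<\min\{p,q\}$.

**(A2)** The operator $\hat\Sigma$ converges in probability to a positive definite operator $\Sigma$.

**(A3)** $n^{1/2}\xi_n$ converges in distribution to a centered normal matrix with covariance $\sigma^2\Sigma$, where $\sigma>0$.

These are implied by assumptions (A1)–(A3) of Bach (2008). They therefore cover both his i.i.d. setting and his collaborative filtering setting.

The problem is invariant under orthogonal changes of basis in $\mathbb R^p$ and $\mathbb R^q$. We work in singular bases $(\mathbf U\ \mathbf U_\perp)$ and $(\mathbf V\ \mathbf V_\perp)$ of $\mathbf W$, and partition every matrix after its first $r$ rows and columns:
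$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},\qquad \mathbf W=\operatorname{Diag}(\mathbf S,0).$$
Here $\mathbf S$ is diagonal, with smallest diagonal entry $\mathbf s>0$.

### 3.2 Optimality conditions

Zero is a subgradient of the objective (2) at $\hat W$. By the sum rule (Rockafellar, 1970, Theorem 23.8), there is a subgradient $Z$ of the trace norm at $\hat W$ such that
$$\hat\Sigma(\hat W-\mathbf W)=\xi_n-\lambda_nZ.\tag{3}$$

To isolate the lower right block of $\hat W$, we define, for $Y\in\mathbb R^{(p-r)\times(q-r)}$ and $X\in\mathbb R^{p\times q}$,
$$KY=\big(\Sigma^{-1}\operatorname{Diag}(0,Y)\big)_{22},\qquad HX=K^{-1}(\Sigma^{-1}X)_{22},\qquad \Lambda=H\operatorname{Diag}(I_r,0).$$
The operator $K$ is a principal block of $\Sigma^{-1}$, so it is positive definite. By construction,
$$H\operatorname{Diag}(I_r,Y)=\Lambda+Y.\tag{4}$$
In the original bases, the definition of $\Lambda$ reads
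$$\operatorname{vec}\Lambda=\Big((\mathbf V_\perp\otimes\mathbf U_\perp)^\top\Sigma^{-1}(\mathbf V_\perp\otimes\mathbf U_\perp)\Big)^{-1}(\mathbf V_\perp\otimes\mathbf U_\perp)^\top\Sigma^{-1}\operatorname{vec}(\mathbf U\mathbf V^\top),$$
so this is Bach's matrix. By (A3), $n^{1/2}H\xi_n$ converges in distribution to a centered normal matrix $\Theta$, whose covariance $\sigma^2H\Sigma H^*=\sigma^2K^{-1}$ is invertible.

## 4. Consistency results

We call $\hat W$ *consistent* if $\hat W\to\mathbf W$ in probability, and *rank consistent* if $\mathbb P(\operatorname{rank}\hat W=r)\to1$.

### 4.1 Arbitrary decay of the regularization parameter

Let
$$a_n=\lambda_n+n^{-1/2},\qquad D_n=\frac{\|H\xi_n-\lambda_n\Lambda\|_2-\lambda_n}{a_n}.$$
The variable $D_n$ is an explicit function of the noise term $\xi_n$. The next proposition (proved in Appendix B.1) says that its sign decides whether the rank is correct, unless it is close to zero.

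**Proposition 1.** *Assume (A1)–(A3) and $\lambda_n\to0$. Then $\hat W-\mathbf W=O_p(a_n)$. Moreover, for every $\eta>0$, both of the following implications hold with probability tending to one:*
$$D_n\le-\eta\ \Longrightarrow\ \operatorname{rank}\hat W=r,\qquad\qquad D_n\ge\eta\ \Longrightarrow\ \operatorname{rank}\hat W>r.$$

### 4.2 Sufficient and necessary conditions

The main result of Bach (2008) consists of the next two theorems, which we deduce from Proposition 1 in Appendices B.2 and B.3.

**Theorem 2.** *Assume (A1)–(A3) and $\|\Lambda\|_2<1$. If $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$, then $\hat W$ is consistent and rank consistent.*

**Theorem 3.** *Assume (A1)–(A3). If $\hat W$ is consistent and rank consistent for some sequence $\lambda_n\ge0$, then $\|\Lambda\|_2\le1$.*

Note that Theorem 3 assumes nothing about the behavior of $\lambda_n$. Its proof ends with a half-space argument of the kind used for the Lasso (Zhao and Yu, 2006; see also Lee et al., 2015, Corollary 3.9).

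### 4.3 Decay at rate $n^{-1/2}$ or faster

The following limit is also due to Bach (2008), who needs it as a step towards necessity. Here it is a by-product (see Appendix B.4). Hejný et al. (2024) give analogous formulas for polyhedral penalties.

**Corollary 4.** *Assume (A1)–(A3) and $n^{1/2}\lambda_n\to\lambda_0\in[0,\infty)$. Then*
$$\mathbb P(\operatorname{rank}\hat W=r)\to\mathbb P\big(\|\Theta-\lambda_0\Lambda\|_2\le\lambda_0\big).$$
*The limit is zero if $\lambda_0=0$, and lies in $(0,1)$ otherwise.*

## 5. Adaptive version

To remove the condition on $\Lambda$, Bach (2008) reweights the penalty in the manner of Zou (2006). Let $\tilde W=\mathbf W+\hat\Sigma^{-1}\xi_n$ be the least-squares estimate, with complete singular bases $(\tilde u_i)$ and $(\tilde v_i)$ and singular values $\tilde s_i$. Set $\tilde s_i=n^{-1/2}$ for $i>\min\{p,q\}$, and
$$A=\sum_{i\le p}\tilde s_i^{-\gamma}\tilde u_i\tilde u_i^\top,\qquad B=\sum_{i\le q}\tilde s_i^{-\gamma}\tilde v_i\tilde v_i^\top .$$
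Let $\hat W_A$ minimize (2) with $\|AWB\|_*$ in place of $\|W\|_*$. The following result, stated by Bach for $\gamma\le1$, is proved in Appendix B.5.

**Theorem 5.** *Assume (A1)–(A3) and $\gamma>0$. If $n^{1/2}\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$, then $\hat W_A-\mathbf W=O_p(n^{-1/2})$ and $\hat W_A$ is rank consistent.*

The statement in arXiv:0710.2848 also asserts a limit law for $n^{1/2}(\hat W_A-\mathbf W)$ that is supported on the upper left block. We omit that assertion because it already fails for an orthogonal design (Appendix B.6).

## 6. Conclusion

Both rank consistency conditions for the trace norm come from comparing $\|H\xi_n-\lambda_n\Lambda\|_2$ with $\lambda_n$. As in the original work, the case $\|\Lambda\|_2=1$ with slow decay is not decided: there $D_n$ tends to zero, and a finer estimate of the remainder would be needed. It would also be interesting to adapt the argument to a singular $\Sigma$, which Vaiter et al. (2018) allow.

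## Appendix A. Tools for the truncated singular value decomposition

We split a singular value decomposition of $X$ as $X=L+T$, where the *head* $L$ collects the $r$ leading terms and the *tail* $T$ collects the others. Then
$$L^\top T=0,\qquad TL^\top=0,\qquad \|X\|_*=\|L\|_*+\|T\|_*,\qquad \operatorname{rank}X=\operatorname{rank}L+\operatorname{rank}T.$$

Parts (i) and (ii) of the next lemma are elementary forms of two familiar facts, also used by Vaiter et al. (2018): the continuity of subgradients and the smoothness of the set of matrices of rank $r$. The use of a Schur complement is classical (see Recht et al., 2008, for the trace norm). Part (iii) is the key to our argument, because its error is proportional to the size of the tail.

**Lemma 6.** *Let $X=L+T$ satisfy $\delta:=\|X-\mathbf W\|_*/\mathbf s\le1/4$, and let $Z$ be a subgradient at $X$. Then*

*(i) $\|Z-\operatorname{Diag}(I_r,Z_{22})\|_F^2\le8\delta$;*

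*(ii) $\operatorname{rank}L=r$ and $\|L_{22}\|_2\le8\mathbf s\delta^2$;*

*(iii) $\langle Z_{22},T_{22}\rangle\ge(1-4\delta)\|T\|_*$.*

**Proof.** (i) Let $d_1,\dots,d_r$ be the first $r$ diagonal entries of $Z$. By (1), they are at most one, and
$$\mathbf s\sum_{i\le r}(1-d_i)\le\|\mathbf W\|_*-\langle Z,\mathbf W\rangle=\|\mathbf W\|_*-\|X\|_*+\langle Z,X-\mathbf W\rangle\le2\mathbf s\delta .$$
The $i$-th row and the $i$-th column of $Z$ have length at most one. Each is therefore at squared distance at most $2(1-d_i)$ from the $i$-th basis vector. Summing over the first $r$ rows and columns gives (i).

(ii) We have $\|T\|_2=s_{r+1}(X)\le\|X-\mathbf W\|_2$, so
$$\|L-\mathbf W\|_2\le2\mathbf s\delta\le\mathbf s/2.\tag{5}$$
Hence $L_{11}$ is invertible, with $\|L_{11}^{-1}\|_2\le2/\mathbf s$. Since $\operatorname{rank}L\le r$, this rank equals $r$ and the Schur complement vanishes, that is, $L_{22}=L_{21}L_{11}^{-1}L_{12}$. By (5), the two outer factors have spectral norm at most $2\mathbf s\delta$, which gives (ii).

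(iii) By (1),
$$\langle Z,T\rangle=\|X\|_*-\langle Z,L\rangle\ge\|X\|_*-\|L\|_*=\|T\|_*.$$
The first $r$ rows of $\mathbf W^\top T=(\mathbf W-L)^\top T$ form the matrix $\mathbf S\,(T_{11}\ T_{12})$. Thus (5) gives the first of the bounds
$$\|(T_{11}\ T_{12})\|_*\le2\delta\|T\|_*,\qquad\|T_{21}\|_*\le2\delta\|T\|_*,\tag{6}$$
and the same argument applied to the transposes gives the second. As $\|Z\|_2\le1$, removing these blocks from $T$ lowers $\langle Z,T\rangle$ by at most $4\delta\|T\|_*$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

With probability tending to one, $\hat\Sigma$ is invertible. The right-hand side of (3) is $O_p(a_n)$, so by (A2),
$$\hat W-\mathbf W=\Sigma^{-1}(\xi_n-\lambda_nZ)+o_p(a_n)=O_p(a_n).\tag{7}$$
Since $a_n\to0$, Lemma 6 applies to $\hat W=L+T$ with probability tending to one, with $\delta=O_p(a_n)$. We work on this event.

Take the lower right block of (7) and apply $K^{-1}$. On the left, $\hat W_{22}=T_{22}+o_p(a_n)$ by (ii). On the right, $HZ=\Lambda+Z_{22}+o_p(1)$ by (i) and (4). Therefore
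$$R:=K^{-1}T_{22}+\lambda_nZ_{22}=H\xi_n-\lambda_n\Lambda+o_p(a_n).\tag{8}$$
By (ii), there are two cases.

- If $T=0$, then $\operatorname{rank}\hat W=r$ and $\|R\|_2=\lambda_n\|Z_{22}\|_2\le\lambda_n$.
- If $T\ne0$, then $\operatorname{rank}\hat W>r$. Since $K^{-1}$ is positive definite, (iii) gives
$$\|R\|_2\|T\|_*\ge\langle R,T_{22}\rangle\ge\lambda_n\langle Z_{22},T_{22}\rangle\ge\lambda_n(1-4\delta)\|T\|_*,$$
so that $\|R\|_2\ge\lambda_n(1-4\delta)$.

By (8), $D_n=(\|R\|_2-\lambda_n)/a_n+\rho_n$ with $\rho_n=o_p(1)$. Thus $D_n\le\rho_n$ in the first case, and $D_n\ge\rho_n-4\delta$ in the second. Both implications hold as soon as $|\rho_n|+4\delta<\eta$, which has probability tending to one. ∎

### B.2 Proof of Theorem 2

Here $\lambda_n/a_n\to1$ and $\xi_n=o_p(a_n)$, so $D_n\to\|\Lambda\|_2-1$ in probability. Apply Proposition 1 with $\eta=(1-\|\Lambda\|_2)/2$. ∎

### B.3 Proof of Theorem 3

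Pairing (3) with $\hat W$ and using consistency gives
$$\lambda_n\|\hat W\|_*=\langle\xi_n-\hat\Sigma(\hat W-\mathbf W),\hat W\rangle=o_p(1).$$
Since $\|\hat W\|_*\to\|\mathbf W\|_*>0$ in probability, we get $\lambda_n\to0$, and Proposition 1 applies.

Suppose that $\eta:=\|\Lambda\|_2-1>0$, and choose unit vectors $u,v$ with $u^\top\Lambda v=\|\Lambda\|_2$. Then
$$a_nD_n\ge u^\top(\lambda_n\Lambda-H\xi_n)v-\lambda_n=\eta\lambda_n-u^\top(H\xi_n)v .$$
Hence $D_n\ge\eta$ whenever $n^{1/2}u^\top(H\xi_n)v\le-\eta$. By Proposition 1,
$$\liminf_{n\to\infty}\mathbb P(\operatorname{rank}\hat W>r)\ge\mathbb P(u^\top\Theta v\le-\eta)>0,$$
which contradicts rank consistency. ∎

### B.4 Proof of Corollary 4

The variable $D_n$ converges in distribution to $D=(\|\Theta-\lambda_0\Lambda\|_2-\lambda_0)/(1+\lambda_0)$. This limit has no atoms, because $\Theta$ has a density and the spheres of a norm have Lebesgue measure zero. By Proposition 1, every limit point of $\mathbb P(\operatorname{rank}\hat W=r)$ lies between $\mathbb P(D\le-\eta)$ and $\mathbb P(D\le\eta)$. Letting $\eta\to0$ gives the limit. The last assertion holds because the density of $\Theta$ is positive everywhere. ∎

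### B.5 Proof of Theorem 5

Split $\tilde W=L+T$ as in Appendix A. Both $L-\mathbf W$ and $T$ are $O_p(n^{-1/2})$. By Lemma 6(ii), $n^{1/2}T_{22}=n^{1/2}\tilde W_{22}+o_p(1)$ has a nondegenerate normal limit. So with probability tending to one, $T_{22}$ has full rank, hence so does $\tilde W$, and $A$ and $B$ are well defined.

The optimality condition is
$$\hat\Sigma(\tilde W-\hat W_A)=\lambda_nAZB,\tag{9}$$
where $Z$ is a subgradient at $A\hat W_AB$. The matrix $Y=\sum_{i\le r}\tilde u_i\tilde v_i^\top$ is a subgradient at $ALB$, and $AYB=\sum_{i\le r}\tilde s_i^{-2\gamma}\tilde u_i\tilde v_i^\top=O_p(1)$. Put $\Delta=\hat W_A-L$. By (1), $\langle Z-Y,A\Delta B\rangle\ge0$. Pairing (9) with $\Delta$ thus gives
$$\langle\hat\Sigma\Delta,\Delta\rangle\le\langle\hat\Sigma T-\lambda_nAYB,\Delta\rangle\le O_p(n^{-1/2})\|\Delta\|_F.$$
Hence $\hat W_A-\mathbf W=O_p(n^{-1/2})$. In particular, $\operatorname{rank}\hat W_A\ge r$ with probability tending to one.

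For the upper bound we count unit singular values of $Z$, as do Bach (2008) and Lee et al. (2015). The matrix $A^{-1}$ is within $O_p(n^{-\gamma/2})$ of a matrix of rank $r$, and $B^{-1}=O_p(1)$. Solving (9) for $Z$ therefore yields
$$s_{r+1}(Z)=O_p\big(\lambda_n^{-1}n^{-(1+\gamma)/2}\big)=o_p(1).$$
On the other hand, (1) forces $Zv=u$ for each pair $(u,v)$ of singular vectors of $A\hat W_AB$ with positive singular value. So $Z$ has at least $\operatorname{rank}\hat W_A$ singular values equal to one, and $\operatorname{rank}\hat W_A\le r$ with probability tending to one. ∎

### B.6 The adaptive estimate for an orthogonal design

Let the $M_i$ cycle through the matrices $(pq)^{1/2}e_je_k^\top$, with i.i.d. $N(0,\sigma^2)$ noise. When $pq$ divides $n$, $\hat\Sigma$ is the identity and (9) is solved by
$$\hat W_A=\sum_{i\le\min\{p,q\}}\big(\tilde s_i-\lambda_n\tilde s_i^{-2\gamma}\big)_+\,\tilde u_i\tilde v_i^\top .$$
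Under the assumptions of Theorem 5, only the first $r$ terms survive with probability tending to one, so $\hat W_A=L+o_p(n^{-1/2})$. By (6), $T_{21}=O_p(n^{-1})$. Along these $n$, the block $n^{1/2}(\hat W_A-\mathbf W)_{21}$ thus has the same limit law as $n^{1/2}\tilde W_{21}$, namely independent $N(0,\sigma^2)$ entries. A limit law supported on the upper left block is therefore impossible.
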